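\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ybar}{\bar{Y}}
\newcommand{\Single}{\textit{Single}\xspace}
\newcommand{\Expanded}{\textit{Expanded}\xspace}
\newcommand{\Reset}{\textit{Reset}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bfseries When Repeated Measurements Hurt Exact Bayesian Prediction:\\
A Logarithmic Threshold for Analytic Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tabular foundation models are trained to approximate a Bayesian rule for IID rows, and this rule can deteriorate when the same inputs are measured repeatedly. How many readings does it take? We study exact inference with $r$ readings at each of $m\to\infty$ sampled sites, under finite-dimensional analytic priors. These include structural causal models with analytic neural mechanisms, clipped nodes and hidden variables, and need not be identifiable. For almost every task, and on average over the prior, the risk with $r=o(\log m)$ is $(A+B/r+o(1))/m$. Unless this leading term vanishes, extra readings help up to a constant multiple of $\log m$, however strongly the prior couples inputs and responses. From order $\log m$ on, repeated evidence competes with the prior's penalty on complexity. The limiting risk is then that of a Gaussian selection problem, whenever that problem determines a unique prediction. A sparse anticausal classifier with enough irrelevant features is harmed at exactly this scale. With $m^\alpha$ features, a fixed $r\ge2$ harms it if and only if $(r-1)\rho\ge1/(2\alpha)$, where $\rho$ is the probability that two readings agree, and makes it inconsistent if and only if $(\alpha-1)(r-1)\rho\ge3/2$. In both settings, resetting the count in the likelihood removes the harm to leading order.
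\end{abstract}

\section{Introduction}
\label{sec:intro}

A tabular foundation model (TFM) predicts from a labeled table without being refitted to it. Many TFMs are prior-data fitted networks (PFNs), whose training target is the posterior predictive distribution for independent and identically distributed (IID) rows \citep{muller2022,nagler2023}. The prior is often a random structural causal model (SCM) \citep{hollmann2023}. Scientific tables frequently contain several \emph{readings} of the response at one covariate vector, or \emph{site}, and are therefore not IID.

\citet{liu2026} found that independent extra readings can make TFMs worse at fresh inputs. In their experiments the first few readings often help and later ones hurt. Harm is more common at low noise, recedes with more sites, and in several models grows with irrelevant features. They also observed that the exact IID posterior counts the covariates of a site once per reading. This matters when the prior couples the covariate law to the response law, as SCM priors generally do \citep{kobialka2026}. Their constructions show that harm is then possible at a fixed number of sites. They do not determine which priors are harmed or at which counts, and irrelevant features whose law is known to be task-independent cancel from their posterior. We ask:
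\begin{center}
\begin{tcolorbox}[colframe=black!50!white,colback=gray!5!white,boxrule=0.5mm,arc=5pt,width=0.9\textwidth]
\centering
\textit{Under an SCM prior, how many readings can the exact IID rule absorb before they hurt, and what fails at that point?}
\end{tcolorbox}
\end{center}

We first show that coupling alone does not cause harm when there are many sites (Section~\ref{sec:help}). For every analytic prior, in the sense of Section~\ref{sec:setup}, the risk with $m$ sites and $r=o(\log m)$ readings is $(A+B/r+o(1))/m$ at almost every task, with $B>0$ unless $A=B=0$. In a regular model the constant is the usual sandwich variance of a misspecified or composite likelihood \citep{kleijn2012,ribatet2012}. SCM priors are not regular: they mix graphs of different sizes, and many parameters describe the same distribution. The theorem allows all such singularities and lets $r$ grow.

We then identify what fails (Section~\ref{sec:occam}). The prior mass of an unnecessarily complex explanation is smaller by a power of $m$, which is the Bayesian form of Occam's razor \citep{schwarz1978}. A chance pattern in the sites, counted $r$ times, is worth a factor exponential in $r$. The two balance at $r\asymp\log m$. Under a uniqueness condition we obtain the limiting risk at this scale and beyond it. The closest general theory is singular learning theory, which treats analytic models at a fixed likelihood power \citep{watanabe2009} or at the small power $1/\log m$ \citep{watanabe2013}. Data-driven and vanishing powers are studied by \citet{ray2026}, while data cloning sends the power to infinity on a fixed dataset \citep{lele2007}. The scale relevant to repetition lies between fixed powers and cloning. Our limit extends the tangent-cone limits of maximum likelihood \citep{chernoff1954,liushao2003} by a penalty that depends on the direction.

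Finally, we show that the logarithmic scale is attained, in a sparse SCM where a binary label causes the features (Section~\ref{sec:sparse}). For a fixed number of features we compute the limiting repetition curve. For $d=m^\alpha$ features, harm occurs exactly when
\[
(r-1)\,\Pr(\text{two readings agree})\ \ge\ \frac{\log m}{2\log d}.
\]
Lower noise and more irrelevant features bring harm forward, and more sites delay it. These are the three directions reported by \citet{liu2026}. Section~\ref{sec:reset} examines the Bayesian counterpart of their count reset.

The main conclusion is that, for these priors and with many sites, repetition hurts by weakening Occam's razor. All results concern the exact training target. We prove nothing about how closely a trained network follows it.

\section{Setup and Analytic Priors}
\label{sec:setup}

\textbf{Observation protocol and prediction rule.}
A task $w\in W$ specifies a joint density $p_w(x,y)$ and a regression function $f_w(x)=\E_w[Y\mid X=x]$. Under the true task $\theta$, sites $X_1,\ldots,X_m$ are drawn independently from $p_\theta(x)$. Readings $Y_{i1},\ldots,Y_{ir}$ are then drawn independently from $p_\theta(y\mid X_i)$. For a prior $\Pi$ and a real number $s\ge1$, define
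\begin{equation}
\label{eq:post}
\Pi_{r,s}(dw)\ \propto\ \Pi(dw)\prod_{i=1}^m\prod_{l=1}^r p_w(X_i,Y_{il})^{s/r}.
\end{equation}
This posterior treats the table as if it had $ms$ rows. Following \citet{liu2026}, we call $r=s=1$ \Single and the IID rule $s=r$ \Expanded. We call $s=1$ \Reset.

The predictor $\widehat f$ is the regression function of the predictive density $\int p_w\,\Pi_{r,s}(dw)$. For $s=r$ this is the mean of the PFN training target, including its use of the query's covariates \citep{kobialka2026}. With $X_*$ a fresh draw from $p_\theta(x)$, the risks are
\[
R_\theta(m,r,s)=\E_\theta\{\widehat f(X_*)-f_\theta(X_*)\}^2,
\qquad
R_\Pi(m,r,s)=\int R_\theta(m,r,s)\,\Pi(d\theta).
\]
Repetition is \emph{harmful} if \Expanded has larger risk than \Single.

\textbf{The class of priors.}
We call a prior \emph{analytic} if the following hold.
\begin{itemize}
\item[(A1)] $W$ is a finite disjoint union of compact boxes, possibly of different dimensions. On each box, $\Pi$ has a Lebesgue density bounded above and away from zero. A box may be a single point.
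\item[(A2)] The $p_w$ are densities with respect to one product probability measure $\nu$. For each $z=(x,y)$, the map $w\mapsto p_w(z)$ extends holomorphically to a fixed bounded complex neighborhood $\mathcal U$ of $W$. There is a function $G\ge1$, with all moments finite under $\nu$, such that $|p_w(z)|\le G(z)$ on $\mathcal U$ and $p_w(z)\ge1/G(z)$ on $W$.
\item[(A3)] $\E_w[Y^2\mid X=x]\le M^2$ for all $w$ and $x$.
\end{itemize}
Nothing is assumed about identifiability, the rank of the Fisher information, or the dependence between $p_w(x)$ and $p_w(y\mid x)$.

\textbf{Neural SCMs are covered.}
Draw a directed acyclic graph from a finite list. Let each node be a neural network of its parents plus Gaussian noise, clipped to $[-1,1]$. Use analytic activations such as $\tanh$, softplus or GELU. Draw the weights and the positive noise scales from a box as in (A1). Hide any nodes, and choose an observed node as the response.

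Each node has a conditional density with respect to Lebesgue measure plus two endpoint atoms. This density is bounded above and away from zero. Since the parents range over a compact set, it is also bounded and holomorphic on a common complex neighborhood of the parameters. Products and integration over hidden nodes preserve these properties, so (A2) and (A3) hold with constant $G$. ReLU mechanisms, tree mechanisms and infinite-dimensional priors are in general not covered.

\section{When Repetition Helps and When It Hurts}
\label{sec:general}

Fix $\theta$. Its \emph{tangent cone} $\mathcal C_\theta$ is the set of $L^2(p_\theta)$ limits of $(p_{w_n}/p_\theta-1)/\delta_n$ with $w_n\in W$ and $\delta_n\downarrow0$. We call its elements \emph{scores}. A score $g$ changes the regression function at the rate
\[
Dg(x)=\Cov_\theta\{Y,g(X,Y)\mid X=x\}.
\]

\subsection{Coupling Alone Does Not Cause Harm}
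\label{sec:help}

At almost every task, nearly all the nearby prior mass lies along a finite-dimensional linear space $\mathcal T_\theta\subseteq\mathcal C_\theta$ (Lemma~\ref{lem:geometry}). Let the vector $\mathbf g$ list a basis of this space, and put
\[
I_X=\Cov_\theta(\E_\theta[\mathbf g\mid X]),\qquad
I_Y=\E_\theta\Cov_\theta(\mathbf g\mid X),\qquad
I=I_X+I_Y,\qquad
H=\E_\theta[D\mathbf g\,D\mathbf g^\top].
\]
Thus $I_X$ is the information in a site and $I_Y$ the information in one reading. Define
\begin{equation}
\label{eq:AB}
A_\theta=\tr(HI^{-1}I_XI^{-1}),\qquad B_\theta=\tr(HI^{-1}I_YI^{-1}),
\end{equation}
and let $A_\Pi,B_\Pi$ be their prior averages.

\begin{theorem}[No harm below the logarithmic scale]
\label{thm:help}
Let the prior be analytic. For $\Pi$-almost every $\theta$, and for all sequences $r_m\ge1$ and $1\le s_m=o(\log m)$,
\begin{equation}
\label{eq:help}
m\,R_\theta(m,r_m,s_m)=A_\theta+\frac{B_\theta}{r_m}+o(1).
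\end{equation}
Moreover $B_\theta>0$ unless $A_\theta=B_\theta=0$. If $B_\theta>0$, there are $\tau_0>0$ and $m_0$ such that
\[
R_\theta(m,r,r)<R_\theta(m,1,1)\qquad\text{for all } m\ge m_0\text{ and }2\le r\le\tau_0\log m .
\]
All these statements also hold for $R_\Pi$, $A_\Pi$ and $B_\Pi$.
\end{theorem}

Proofs for this section are in Appendix~\ref{app:general}. The excluded case $A=B=0$ is the one in which \Single already has risk $o(1/m)$. Otherwise each of the first few readings lowers the leading risk. The IID rule overstates its confidence, but along a linear space overconfidence narrows the posterior without moving its center.

\subsection{Logarithmically Many Readings Compete with Occam's Razor}
\label{sec:occam}

Directions outside $\mathcal T_\theta$ represent more complex explanations of the same data, such as an extra edge or hidden unit. We measure the prior cost of $g\in\mathcal C_\theta$ by
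\begin{equation}
\label{eq:lambda}
\lambda_\theta(g)=\lim_{\varepsilon\downarrow0}\ \liminf_{\delta\downarrow0}\
\frac{\log\Pi\{w:\|p_w/p_\theta-1-\delta g\|_{L^2(p_\theta)}<\varepsilon\delta\}}{\log\delta}\ \in[0,\infty].
\end{equation}
This is a directional version of the volume exponent in singular learning theory. For a finite mixture of regular submodels of a regular family, it is the smallest dimension of a submodel tangent to $g$.

Let $Z$ be the centered Gaussian process on $\mathcal C_\theta$ with covariance $\E_\theta\{\E_\theta[g\mid X]\,\E_\theta[g'\mid X]\}$. It describes the chance fluctuation of the sites, which no number of readings averages away. For $\tau\in(0,\infty]$ put
\begin{equation}
\label{eq:Psi}
\Psi_\tau(g)=Z(g)-\tfrac12\E_\theta g^2-\frac{\lambda_\theta(g)}{2\tau},\qquad g\in\mathcal C_\theta,
\end{equation}
with the last term omitted when $\tau=\infty$.

\begin{theorem}[The repetition curve]
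\label{thm:curve}
Let the prior be analytic, and fix any $\theta\in W$ and $\tau\in(0,\infty]$. The process $Z$ has a continuous version, for which $\Psi_\tau$ attains its maximum. Suppose that, almost surely, all maximizers $\widehat g_\tau$ give the same function $D\widehat g_\tau$. If $r_m\to\infty$ and $s_m/\log m\to\tau$, then
\[
m\,R_\theta(m,r_m,s_m)\ \longrightarrow\ \Gamma_\theta(\tau):=\E\,\|D\widehat g_\tau\|_{L^2(p_\theta)}^2 .
\]
The uniqueness condition holds, in particular, if $g\mapsto\E_\theta[g\mid X]$ is injective on $\mathcal C_\theta$.
\end{theorem}

Together the theorems give a criterion. At almost every task, and under the uniqueness condition, $r\sim\tau\log m$ readings eventually hurt if $\Gamma_\theta(\tau)>A_\theta+B_\theta$ and help if $\Gamma_\theta(\tau)<A_\theta+B_\theta$.

Equation~\eqref{eq:Psi} also explains the mechanism. Against the deviance of $m$ rows, one reading charges $\log m$ per dimension, as BIC does. With $\tau\log m$ readings the charge is $1/\tau$. It equals AIC's charge at $\tau=1/2$ and vanishes as $\tau\to\infty$.

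\section{Noise and Coverage Delay Harm; Irrelevant Features Hasten It}
\label{sec:sparse}

\textbf{A sparse anticausal prior.}
Let
\[
Y\sim\operatorname{Bernoulli}(1/2),\qquad X=Y\mu+\epsilon\in\R^d,\qquad\epsilon\sim N(0,I_d).
\]
Under the prior the $\mu_j$ are independent. Each is uniform on $[-b,b]$ with probability $1/d$ and zero otherwise. For fixed $d\ge2$ this prior is analytic: use one box per support, $\nu=N(0,I_d)\otimes\operatorname{Bernoulli}(1/2)$ and $G=Ce^{C|x|}$.

Fix $k\ge1$ and nonzero $\theta_1,\ldots,\theta_k\in(-b,b)$. The true mean is $\theta=(\theta_1,\ldots,\theta_k,0,\ldots,0)$, so $d-k$ features are irrelevant. Write $f=f_\theta(X)$ and
\[
\rho=\Pr(Y_{11}=Y_{12})=2\E f^2=1-2\E\Var(Y\mid X),\qquad h=\E\{f^2(1-f)^2\}.
\]
The agreement probability $\rho\in(1/2,1)$ is larger when the readings are less noisy. Neither $\rho$ and $h$ nor the constants $A,B$ of \eqref{eq:AB} depend on $d$.

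\begin{corollary}[The logarithmic scale is attained]
\label{cor:fixed}
In this model, with $d>k$ fixed, \eqref{eq:help} holds with $B>0$ and Theorem~\ref{thm:curve} applies with
\[
\Gamma_\theta(\tau)=A+2\rho h\,(d-k)\,\E\big[\xi^2\,\mathbf 1\{\xi^2>1/(\rho\tau)\}\big],\qquad\xi\sim N(0,1).
\]
If $2\rho h(d-k)>B$, there is therefore a unique $\tau_*\in(0,\infty)$ such that $r\sim\tau\log m$ readings eventually help when $0<\tau<\tau_*$ and hurt when $\tau>\tau_*$. On average over the prior, for some $c>0$ depending only on $b$,
\[
\liminf_{m\to\infty}\frac{R_\Pi(m,\lceil\log m\rceil,\lceil\log m\rceil)}{R_\Pi(m,1,1)}\ge c\,(d-1).
\]
\end{corollary}

The scaled risk first falls from $A+B$ towards $A$. It then rises to a plateau that is linear in the number of irrelevant features. Hence the order $\log m$ in Theorem~\ref{thm:help} cannot be improved, either for individual tasks or on average.

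\textbf{With many features, a second reading can hurt.}
The formula gives $\tau_*\sim1/(2\rho\log d)$ as $d\to\infty$. This suggests a bounded threshold when $d$ is a power of $m$. To state the result, put
\[
\kappa=1+(r-1)\rho,\qquad L=\log(d\sqrt{mr}),\qquad\Lambda=d\,(1+L/\kappa)^{1/2}e^{-L/\kappa}.
\]

\begin{theorem}[Risk with many irrelevant features]
\label{thm:sparse}
In the sparse anticausal model, fix $b$, $\theta_1,\ldots,\theta_k$ and $q\ge1$. For all large $m$, uniformly over $2k\le d\le m^q$ and $2\le r\le m^q$,
\begin{equation}
\label{eq:sparse}
1+m\,R_\theta(m,r,r)\ \asymp\ \min\{m,\ 1+\Lambda\}.
\end{equation}
Along sequences in this range with $\Lambda\to0$, we have $mR_\theta(m,r,r)=A+B/r+o(1)$. For \Single and \Reset, $mR_\theta(m,r,1)=A+B/r+o(1)$ uniformly over $2k\le d\le m^q$ and all $r\ge1$.

In particular, let $d=\lfloor m^\alpha\rfloor$ with $\alpha>0$, and fix $r\ge2$.
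\begin{enumerate}
\item If $(r-1)\rho<1/(2\alpha)$, the \Expanded/\Single risk ratio tends to $(A+B/r)/(A+B)<1$.
\item If $(r-1)\rho\ge1/(2\alpha)$, the ratio tends to infinity.
\item The risk of \Expanded stays bounded away from zero if $(\alpha-1)(r-1)\rho\ge3/2$, and tends to zero otherwise.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:sparse}. For example, when $d=m$ a second reading multiplies the risk by a positive power of $m$, because $\rho>1/2$. This happens although the task is of the kind the prior generates and the readings are independent.

\section{Count Reset and Its Limits}
\label{sec:reset}

\textbf{Resetting the count removes the harm.}
\citet{liu2026} reset the row count supplied to a network's attention scaling. Our \Reset makes the analogous change in the likelihood, and we do not claim that the two operations coincide. Theorem~\ref{thm:help} restricts $s$ but not $r$. So if $B>0$ and $m$ is large, \Reset beats \Single for all $r\ge2$ simultaneously. Theorem~\ref{thm:sparse} gives the same conclusion with polynomially many irrelevant features, even where \Expanded is inconsistent.

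\textbf{It does not recover the full gain.}
Every choice $s=o(\log m)$ leaves the floor $A/m$. By comparison, the information bound on $\mathcal T_\theta$ for the repeated-measurement protocol has the constant
\[
\tr\{H(I_X+rI_Y)^{-1}\}\le\frac{M^2\dim\mathcal T_\theta}{r},
\]
since $H\preceq M^2I_Y$. Changing $s$ scales the covariate and response evidence together, whereas the correct likelihood weights them in the ratio $1:r$.

\section{Discussion}
\label{sec:discussion}

\textbf{Interpretation.}
Coupling lets chance patterns in the sites reach the regression function. With many sites and an analytic prior, this produces harm at leading order only when repetition makes such patterns strong enough to pay for extra complexity. In the sparse model, that single mechanism yields early gain, later harm and a plateau, and it responds to noise, coverage and irrelevant features in the observed directions. The agreement is qualitative. Our limits require $m\to\infty$, while many experiments of \citet{liu2026} use twelve sites and continuous responses.

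\textbf{Design implications.}
A learner that benefits from a few readings may still fail with more, so evaluations should vary $r$ together with $m$ and $d$. A single corrected count is enough to prevent harm in the settings above. Removing the floor $A/m$ calls for separate weights on sites and readings.

\textbf{Future directions.}
When the maximizers of \eqref{eq:Psi} give different predictions, lower-order terms decide among them, and we have not determined the limit. Other open cases are ReLU and tree mechanisms, unequal counts, and general SCM priors whose dimension grows with $m$.

\begin{thebibliography}{99}
\small
\bibitem[Ambrosio et~al.(2000)]{afp2000} Ambrosio, L., Fusco, N., and Pallara, D. (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.
\bibitem[Chernoff(1954)]{chernoff1954} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics}, 25.
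\bibitem[Comte et~al.(2000)]{clr2000} Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois Journal of Mathematics}, 44.
\bibitem[Fran\c{c}oise and Yomdin(1997)]{fy1997} Fran\c{c}oise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. \emph{Journal of Functional Analysis}, 146.
\bibitem[Goresky and MacPherson(1988)]{gm1988} Goresky, M. and MacPherson, R. (1988). \emph{Stratified Morse Theory}. Springer.
\bibitem[Hardt(1975)]{hardt1975} Hardt, R. (1975). Stratification of real analytic mappings and images. \emph{Inventiones Mathematicae}, 28.
\bibitem[Hollmann et~al.(2023)]{hollmann2023} Hollmann, N., M\"uller, S., Eggensperger, K., and Hutter, F. (2023). TabPFN: A transformer that solves small tabular classification problems in a second. \emph{ICLR}.
\bibitem[Johnstone and Silverman(2004)]{js2004} Johnstone, I. and Silverman, B. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. \emph{Annals of Statistics}, 32.
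\bibitem[Kleijn and van~der Vaart(2012)]{kleijn2012} Kleijn, B. and van der Vaart, A. (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electronic Journal of Statistics}, 6.
\bibitem[Kobialka et~al.(2026)]{kobialka2026} Kobialka, J., H\"ulskamp, M., Nagler, T., and R\"ugamer, D. (2026). Characterizing the separability gap in prior-data fitted networks. arXiv:2610.14989.
\bibitem[Lele et~al.(2007)]{lele2007} Lele, S., Dennis, B., and Lutscher, F. (2007). Data cloning: Easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. \emph{Ecology Letters}, 10.
\bibitem[Liu and Shao(2003)]{liushao2003} Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Annals of Statistics}, 31.
\bibitem[Liu et~al.(2026)]{liu2026} Liu, Y., Deng, R., Chakraborty, B., Zhang, Q., and Tan, Y.~S. (2026). When repeated measurements hurt tabular foundation models. arXiv:2610.16801.
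\bibitem[M\"uller et~al.(2022)]{muller2022} M\"uller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F. (2022). Transformers can do Bayesian inference. \emph{ICLR}.
\bibitem[Nagler(2023)]{nagler2023} Nagler, T. (2023). Statistical foundations of prior-data fitted networks. \emph{ICML}.
\bibitem[Ray et~al.(2026)]{ray2026} Ray, R., Avella Medina, M., and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.
\bibitem[Ribatet et~al.(2012)]{ribatet2012} Ribatet, M., Cooley, D., and Davison, A. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. \emph{Statistica Sinica}, 22.
\bibitem[Schwarz(1978)]{schwarz1978} Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, 6.
\bibitem[Watanabe(2009)]{watanabe2009} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
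\bibitem[Watanabe(2013)]{watanabe2013} Watanabe, S. (2013). A widely applicable Bayesian information criterion. \emph{Journal of Machine Learning Research}, 14.
\end{thebibliography}

\appendix

\section{Proofs for analytic priors}
\label{app:general}

The letters $c,C$ denote positive constants that may change between lines. They never depend on $m$, $r$ or $s$. We use three published facts.
\begin{itemize}
\item[(F1)] Let $T$ be real analytic on a neighborhood of $W$, with values in $\R^J$. Then $W$ and $T(W)$ have finite partitions into subanalytic embedded analytic submanifolds, called strata, such that $T$ maps each stratum of $W$ submersively onto a stratum of $T(W)$ (\citealp{hardt1975}; \citealp[Part~I, Section~1.7]{gm1988}).
\item[(F2)] Let $\Omega\subset\R^N\times\R$ be bounded and subanalytic. The volume of $\{w:(w,\delta)\in\Omega\}$ is a polynomial in globally subanalytic functions of $\delta$ and their logarithms \citep{clr2000}. By Puiseux expansion, it either vanishes for all small $\delta>0$ or is asymptotic to $c\delta^{\beta}|\log\delta|^j$, with $\beta\ge0$ and an integer $j\ge0$.
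\item[(F3)] Suppose a finite Borel measure on $\R^J$ gives no mass to a Borel set $\mathcal M$. At $\mathcal H^k$-almost every point of $\mathcal M$, it gives mass $o(\delta^k)$ to the ball of radius $\delta$. Here $\mathcal H^k$ is Hausdorff measure \citep[Theorem~2.56]{afp2000}.
\end{itemize}

\subsection{A Hilbert-space embedding}

The first lemma removes the redundancy of the parametrization. The use of a finitely generated ideal to obtain bounds uniform over an analytic family is borrowed from the theory of Bautin ideals \citep{fy1997}.

\begin{lemma}[Embedding]
\label{lem:embed}
There are a separable real Hilbert space $V$, real analytic maps $K:W\to V$ and $T:W\to\R^J$, and a measurable $V$-valued function $P$ with $\|P(z)\|\le CG(z)$, such that:
\begin{itemize}
\item[(a)] for $\nu$-almost every $z$, $p_w(z)=\langle P(z),K_w\rangle$ for all $w\in W$;
\item[(b)] $\|K_w-K_{w'}\|\asymp|T(w)-T(w')|\asymp\|p_w-p_{w'}\|_{L^1(\nu)}$ on $W\times W$;
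\item[(c)] the unit vectors $(K_w-K_{w'})/\|K_w-K_{w'}\|$, for $K_w\ne K_{w'}$, form a precompact set.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the square-integrable holomorphic functions on $\mathcal U$, with the real inner product $\operatorname{Re}\int u\bar v$. Let $P(z)$ be the function $w\mapsto p_w(z)$. For bounded real measurable $\chi$, put $v_\chi=\int P\chi\,d\nu$. Let $V$ be the closure of the linear space of all $v_\chi$. Testing against a countable dense subset of $V^\perp$ shows that $P(z)\in V$ for almost every $z$, and we set $P=0$ elsewhere. Elements of $V$ are real on $W$. By Cauchy's estimates, evaluation at $w$ is represented by a vector $K_w\in V$ that depends analytically on $w$. This proves (a).

Choose a neighborhood $\mathcal U'$ of $W$ with compact closure in $\mathcal U$. Define $V'$, with norm $\|\cdot\|'$, in the same way on $\mathcal U'$. Write $\Delta v(w,w')=v(w)-v(w')$ and fix a point of $W\times W$. The germs of the $\Delta v$, $v\in V'$, at this point generate an ideal in the ring of convergent power series. That ring is Noetherian, so finitely many $\Delta v_1,\ldots,\Delta v_J$ generate the ideal. Hence the sets
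\[
F_n=\Big\{v\in V':\ |\Delta v|\le n\textstyle\sum_j|\Delta v_j|\ \text{ on the part of $W\times W$ within $1/n$ of the point}\Big\}
\]
cover $V'$. They are closed, convex and symmetric, so by Baire's theorem one contains a ball about zero. Cover $W\times W$ by finitely many of the resulting neighborhoods and pool their generators. This gives
\[
|\Delta v|\le C\|v\|'\textstyle\sum_{j\le J}|\Delta v_j|\qquad\text{on }W\times W,\text{ for all }v\in V'.
\]
Pick $\chi_j$ with $\|v_j-v_{\chi_j}\|'\le1/(2CJ)$. Applying the display to each $v_j-v_{\chi_j}$ and summing gives $\sum_j|\Delta v_j|\le2\sum_j|\Delta v_{\chi_j}|$. With $T=(v_{\chi_1},\ldots,v_{\chi_J})$ we obtain
\begin{equation}
\label{eq:bautin}
|\Delta v|\le C\|v\|'\,|\Delta T|.
\end{equation}
Since $\|v\|'\le\|v\|$ on $V$, it follows that $\|\Delta K\|\le C|\Delta T|$. Boundedness of the $\chi_j$ gives $|\Delta T|\le C\|\Delta p\|_1$, and (a) gives $\|\Delta p\|_1\le C\|\Delta K\|$. This proves (b).

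The restriction map $V\to V'$ is compact by Montel's theorem. By \eqref{eq:bautin} and (b), the vectors in (c) are the image of a bounded set under its adjoint, which is also compact.
\end{proof}

Fix $\theta$. Let $\Pi^\delta$ be the prior law of $a=(K_w-K_\theta)/\delta$, and let $\mathcal A_\delta\ni0$ be the set of its values. Put
\[
\zeta=P/p_\theta,\qquad g_a=\langle\zeta,a\rangle .
\]
Since $\|\zeta\|\le CG^2$ and $p_\theta\le G$, all moments of $\zeta$ and $G$ under $p_\theta$ are bounded uniformly in $\theta$. For $a\in\mathcal A_\delta$ we have $p_w/p_\theta=1+\delta g_a$ and $\E_\theta g_a=0$. Lemma~\ref{lem:embed}(b) gives, uniformly in $\theta$ and $\delta$,
\begin{equation}
\label{eq:equiv}
c\|a-a'\|\le\E_\theta|g_a-g_{a'}|\le\|g_a-g_{a'}\|_{L^2(p_\theta)}\le C\|a-a'\|,\qquad a,a'\in\mathcal A_\delta .
\end{equation}

\subsection{The prior at small scales}

\begin{lemma}[Local geometry]
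\label{lem:geometry}
\textup{(a)} For every $\theta$ and every open ball $\mathcal B\subset V$, either $\Pi^\delta(\mathcal B)=0$ for all small $\delta$, or $\log\Pi^\delta(\mathcal B)/\log\delta$ has a finite limit as $\delta\downarrow0$. Also, with $C$ depending on $\theta$,
\begin{equation}
\label{eq:doubling}
\Pi^\delta(\|a\|<t)\le Ct^C\,\Pi^\delta(\|a\|<1)\qquad\text{for }t\ge1,\ \delta\le1 .
\end{equation}
\textup{(b)} For $\Pi$-almost every $\theta$ there are a subspace $V_\theta\subset V$ of finite dimension $k$, a number $\gamma>0$ and a decomposition $\Pi^\delta=\Pi_0^\delta+\Pi_1^\delta$ with the following properties as $\delta\downarrow0$.
\begin{itemize}
\item[(i)] $\delta^{-k}\Pi_0^\delta$ converges to a positive multiple of Lebesgue measure on $V_\theta$, against bounded continuous functions with bounded support. On each bounded set, its support lies within $o(1)$ of $V_\theta$.
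\item[(ii)] $\Pi_1^\delta(\|a\|\le t)=O(\delta^{k+\gamma})$ for each fixed $t$.
\end{itemize}
\end{lemma}

The space in Section~\ref{sec:help} is $\mathcal T_\theta=\{g_a:a\in V_\theta\}$. By (i), points of $V_\theta$ are limits of points of $\mathcal A_\delta$. Hence $\E_\theta g_a=0$ and $\E_\theta g_a^2\ge c\|a\|^2$ on $V_\theta$, and $I$ is invertible.

\begin{proof}
(a) If $\mathcal B$ has center $a_0$ and radius $\varepsilon$, the inequality $\|K_w-K_\theta-\delta a_0\|^2<\varepsilon^2\delta^2$ defines a semianalytic subset of $W\times(0,1)$. Apply (F2) on each box and use (A1). In the same way,
\[
\Pi(\|K_w-K_\theta\|<\delta)\asymp\delta^\beta(1+|\log\delta|)^j\qquad\text{on }(0,1],
\]
because this mass is positive. This implies \eqref{eq:doubling}.

(b) Apply (F1) to $T$. The strata of full dimension in their boxes carry all of $\Pi$, and submersions preserve absolute continuity. So on each $k$-dimensional stratum $\mathcal M$ of $T(W)$, the law of $T(w)$ has a density with respect to $\mathcal H^k$. For almost every $\theta$, with $\mathcal M$ the stratum containing $T(\theta)$, three things therefore hold. The point $\theta$ lies in a full-dimensional stratum. The point $T(\theta)$ is a Lebesgue point of the density on $\mathcal M$, with positive value. And by (F3),
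\[
\Pi\{w:T(w)\notin\mathcal M,\ |T(w)-T(\theta)|\le\delta\}=o(\delta^k).
\]
These sets form a subanalytic family. By (F2) and (A1), their mass is eventually zero or is of order $\delta^\beta|\log\delta|^j$ with $j\ge0$. In the second case $\beta>k$. The mass is thus $O(\delta^{k+\gamma})$ for some $\gamma>0$. Let $\Pi_0^\delta$ and $\Pi_1^\delta$ be the contributions of $\{T(w)\in\mathcal M\}$ and its complement. Lemma~\ref{lem:embed}(b) gives (ii).

The submersion has a smooth local section $\sigma$ on $\mathcal M$ with $\sigma(T(\theta))=\theta$. By Lemma~\ref{lem:embed}(b), $K_w=K_{\sigma(T(w))}$ whenever $T(w)\in\mathcal M$ is near $T(\theta)$. By the same lemma, the smooth map $K\circ\sigma$ is bi-Lipschitz, so its derivative at $T(\theta)$ is injective. Let $V_\theta$ be the range of this derivative. A first-order expansion in a chart, together with the Lebesgue point property, gives (i).
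\end{proof}

\subsection{Bounds uniform in the counts}

From now on $\delta=m^{-1/2}$. Let $\Av$ denote the average over all $mr$ rows. The posterior law of $a$ under \eqref{eq:post} is
\[
Q_m(da)\propto e^{s\ell_m(a)}\,\Pi^\delta(da),\qquad\ell_m(a)=m\,\Av\log(1+\delta g_a).
\]
Write $\bar a=\int a\,dQ_m$ and $\Xi_m=\sqrt m\,(\Av\zeta-\E_\theta\zeta)$.

\begin{lemma}[Moments]
\label{lem:moment}
For every $\theta$, the quantity $\E_\theta\int\|a\|^4dQ_m$ is bounded uniformly in $m$, $r$ and $s\ge1$. So is its average over $\theta\sim\Pi$.
\end{lemma}

\begin{proof}
Put $\varphi(u)=u-\log(1+u)=\int_0^ux/(1+x)\,dx$. On $\mathcal A_\delta$,
\[
\ell_m(a)=\langle\Xi_m,a\rangle-m\,\Av\varphi(\delta g_a).
\]
For $u=\delta g_a$ we have $1+u\in[G^{-2},G^2]$, and therefore
\begin{equation}
\label{eq:phi}
\frac{u^2}{2G^2}\le\varphi(u)\le\frac{G^2u^2}{2},\qquad\Big|\varphi(u)-\frac{u^2}2\Big|\le G^2|u|^3 .
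\end{equation}
A row average is an average of $m$ IID site averages. By Jensen's inequality their moments are at most those of one row. Hence $\E\|\Av F-\E F\|^4\le Cm^{-2}\E\|F\|^4$ for every Hilbert-valued $F$.

Taking $F=\zeta$ gives $\E\|\Xi_m\|^4\le C$. Next take $F=G^{\pm2}\zeta\otimes\zeta$ with the Hilbert--Schmidt norm. By Cauchy--Schwarz and \eqref{eq:equiv}, on $\mathcal A_\delta$,
\[
\E_\theta[g_a^2/G^2]\ge(\E_\theta|g_a|)^2/\E_\theta G^2\ge c\|a\|^2 .
\]
Suppose both operator averages are within a small constant of their means. This fails with probability at most $Cm^{-2}$. Then
\begin{equation}
\label{eq:sandwich}
-\|\Xi_m\|\|a\|-C\|a\|^2\le\ell_m(a)\le\|\Xi_m\|\|a\|-c\|a\|^2\qquad\text{on }\mathcal A_\delta .
\end{equation}
For $C'$ large, $\|a\|\ge C'(1+\|\Xi_m\|)$ and $\|a'\|<1$, this gives $\ell_m(a)-\ell_m(a')\le-c\|a\|^2/2$. Since $s\ge1$,
\begin{equation}
\label{eq:pathwise}
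\int\|a\|^4dQ_m\le C(1+\|\Xi_m\|)^4+\frac{\int\|a\|^4e^{-c\|a\|^2/2}\,\Pi^\delta(da)}{\Pi^\delta(\|a\|<1)} .
\end{equation}
On the exceptional event we use $\|a\|^4\le Cm^2$. All constants so far are uniform in $\theta$.

For fixed $\theta$, the last term of \eqref{eq:pathwise} is bounded by summing \eqref{eq:doubling} over shells. For the average, let $\mathcal B(\theta,\delta)=\{w:\|K_w-K_\theta\|<\delta\}$. Fubini's theorem gives, for $t\ge1$,
\[
\int\frac{\Pi(\mathcal B(\theta,t\delta))}{\Pi(\mathcal B(\theta,\delta))}\,\Pi(d\theta)
=\int\!\!\int_{\mathcal B(w,t\delta)}\frac{\Pi(d\theta)}{\Pi(\mathcal B(\theta,\delta))}\,\Pi(dw)\le Ct^J .
\]
Indeed, by Lemma~\ref{lem:embed}(b) the set $\mathcal B(w,t\delta)$ splits into $Ct^J$ pieces of diameter less than $\delta$, and each piece contributes at most one. Summing over shells finishes the proof.
\end{proof}

\begin{lemma}[Linearization]
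\label{lem:linear}
In $L^2(p_\theta)$, uniformly in $\theta$,
\[
\|\sqrt m(\widehat f-f_\theta)\|\le C\|\bar a\|,\qquad
\|\sqrt m(\widehat f-f_\theta)-Dg_{\bar a}\|\le C\delta\|\bar a\|^2 .
\]
\end{lemma}

\begin{proof}
The predictive density is $p_\theta(1+\delta g)$ with $g=g_{\bar a}$. Hence $\E_\theta[(Y-\widehat f)(1+\delta g)\mid X]=0$, that is,
\[
\widehat f-f_\theta=\delta\,\E_\theta[(Y-\widehat f)g\mid X]=\delta\,Dg-\delta(\widehat f-f_\theta)\,\E_\theta[g\mid X].
\]
By (A3), $|\widehat f|\le M$. The first equality then gives $|\widehat f-f_\theta|\le2M\delta\,\E_\theta[g^2\mid X]^{1/2}$. Insert this in the second and use $|g|\le\|\zeta\|\|\bar a\|$.
\end{proof}

\textbf{Reduction to a pathwise statement.}
By Lemmas~\ref{lem:moment} and~\ref{lem:linear}, the scaled loss $m\|\widehat f-f_\theta\|^2$ is uniformly integrable and differs from $\|Dg_{\bar a}\|^2$ by $o_P(1)$. It suffices to find the limit law of $Dg_{\bar a}$.

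Passing to subsequences, assume that $r_m\to r\in[1,\infty]$ and $s_m\to s\in[1,\infty]$. Put $\Sigma_X=\Cov(\E[\zeta\mid X])$ and $\Sigma_Y=\E\Cov(\zeta\mid X)$. The Hilbert-space central limit theorem gives
\[
\Xi_m\Rightarrow\Xi\sim N(0,\Sigma_X+\Sigma_Y/r).
\]
For $r=\infty$, note that the contribution of $\zeta-\E[\zeta\mid X]$ has second moment $\tr(\Sigma_Y)/r_m\to0$. The row averages of $\zeta\otimes\zeta$, $G^{\pm2}\zeta\otimes\zeta$ and $G^2\|\zeta\|^3$ converge in probability to their means. By Skorokhod's representation, drawing each table conditionally on these statistics, we may assume that all of them converge almost surely.

Fix such an outcome. By \eqref{eq:phi},
\begin{equation}
\label{eq:lan}
\sup_{a\in\mathcal A_\delta,\ \|a\|\le t}|\ell_m(a)-\ell(a)|\to0\quad\text{for each }t,
\qquad\ell(a):=\langle\Xi,a\rangle-\tfrac12\E_\theta g_a^2 .
\end{equation}
Also \eqref{eq:pathwise} holds for large $m$, so the fourth moments of $Q_m$ are bounded. We may therefore compute limits of posterior means on $\{\|a\|\le t\}$ and then let $t\to\infty$.

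\subsection{Proof of Theorem~\ref{thm:help}}
\label{app:help}

Let $\theta$ satisfy Lemma~\ref{lem:geometry}(b), and let $\widehat a$ maximize the strictly concave quadratic $\ell$ on $V_\theta$. We show that $\bar a\to\widehat a$.

If $s<\infty$, Lemma~\ref{lem:geometry}(b) and \eqref{eq:lan} show that $Q_m$ converges to the law on $V_\theta$ with density proportional to $e^{s\ell}$. This is a Gaussian law with mean $\widehat a$.

Suppose $s=\infty$, and fix $\eta>0$ and $t>\|\widehat a\|+1$. By (i) and \eqref{eq:lan}, there is $\eta'>0$ such that, for large $m$, we have $\ell_m\le\ell(\widehat a)-2\eta'$ on the part of the support of $\Pi_0^\delta$ with $\|a\|\le t$ and $\|a-\widehat a\|\ge\eta$. A small ball about $\widehat a$ shows that the normalizing constant of $Q_m$ is at least $c\delta^k\exp[s_m\{\ell(\widehat a)-\eta'\}]$. Since $\ell_m$ is bounded on $\{\|a\|\le t\}$, property (ii) gives
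\begin{equation}
\label{eq:occam}
Q_m(\|a\|\le t,\ \|a-\widehat a\|\ge\eta)\le Ce^{-\eta's_m}+Cm^{-\gamma/2}e^{Cs_m}.
\end{equation}
This tends to zero because $s_m=o(\log m)$. That hypothesis is used only for the last term. It can be dropped if, for each $t$, $\Pi_1^\delta(\|a\|\le t)=0$ for all small $\delta$.

In the basis $\mathbf g$, the vector $\widehat a$ is centered Gaussian with covariance $I^{-1}(I_X+I_Y/r)I^{-1}$. Hence $\E\|Dg_{\widehat a}\|^2=A_\theta+B_\theta/r$. Every subsequence has a further subsequence to which this argument applies, which proves \eqref{eq:help}.

Conditional Cauchy--Schwarz and (A3) give $H\preceq M^2I_Y$. Therefore
\begin{equation}
\label{eq:ABbounds}
B_\theta\ge M^{-2}\tr(HI^{-1}HI^{-1}),\qquad A_\theta+B_\theta=\tr(HI^{-1})\le M^2k .
\end{equation}
So $B_\theta=0$ forces $H=0$ and hence $A_\theta=0$.

By Lemmas~\ref{lem:moment} and~\ref{lem:linear}, the functions $\theta\mapsto mR_\theta(m,r,s)$ are bounded in $L^2(\Pi)$. We may thus integrate \eqref{eq:help} over $\theta$. If $B_\Pi=0$, then $B_\theta=0$ almost everywhere and so $A_\Pi=0$.

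Finally, suppose that $B>0$, for the task or on average, and that no $\tau_0,m_0$ exist. Then along some sequence $m\to\infty$ there are counts $2\le r_m=o(\log m)$ at which \Expanded is no better than \Single. But along this sequence $m$ times the difference of their risks is at most $-B/2+o(1)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

\textbf{The cone and the penalty.}
Let $\mathcal C\subset V$ be the set of limits of sequences $a_n\in\mathcal A_{\delta_n}$ with $\delta_n\downarrow0$. It is closed. By Lemma~\ref{lem:embed}(c), for each $t$ one compact set $\mathcal K_t$ contains the points of norm at most $t$ in $\mathcal C$ and in every $\mathcal A_\delta$.

Let $\lambda_\varepsilon(a)\in[0,\infty]$ be the limit in Lemma~\ref{lem:geometry}(a) for the ball of radius $\varepsilon$ about $a$, with the value $\infty$ if its mass is eventually zero. Put $\lambda=\sup_\varepsilon\lambda_\varepsilon$. If $\|a'-a\|<\varepsilon/2$, then $\lambda(a')\ge\lambda_\varepsilon(a)$. Thus $\lambda$ is lower semicontinuous.

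Since $\Pi$ has full support, a ball about $a\in\mathcal C$ has positive $\Pi^\delta$-mass along a sequence $\delta\downarrow0$. By Lemma~\ref{lem:geometry}(a), $\lambda_\varepsilon(a)<\infty$ for all $\varepsilon$. In particular $\operatorname{dist}(a,\mathcal A_\delta)\to0$ as $\delta\downarrow0$. Together with \eqref{eq:equiv} and compactness, this shows that $a\mapsto g_a$ is a bi-Lipschitz bijection from $\mathcal C$ onto $\mathcal C_\theta$. It also shows that, within $\mathcal A_\delta$, balls about $a$ in the two metrics contain one another up to constant factors in the radius, once $\delta$ is small. Hence $\lambda(a)=\lambda_\theta(g_a)$.

Here $r=\infty$, so $Z(g_a)=\langle\Xi,a\rangle$ is a continuous version of $Z$. On $\mathcal C$ we have $\Psi_\tau=\ell-\lambda/(2\tau)$, read as $\ell$ when $\tau=\infty$. This function is upper semicontinuous and, by \eqref{eq:equiv}, tends to $-\infty$ as $\|a\|\to\infty$. It is finite at zero, because $\lambda_\varepsilon(0)$ is finite and does not depend on $\varepsilon$. So it attains a finite maximum $\Psi^*$ on a compact set $\mathcal S$.

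\textbf{Concentration.}
Let $a\in\mathcal C$, and let $\mathcal B$ be the ball of radius $\varepsilon$ about $a$. Since $\log\delta=-\frac12\log m$,
\[
s_m^{-1}\log\Pi^\delta(\mathcal B)\to-\lambda_\varepsilon(a)/(2\tau).
\]
The limit is zero when $\tau=\infty$, because $\lambda_\varepsilon(a)$ is finite. By \eqref{eq:lan}, the upper and lower limits in $m$ of
\[
s_m^{-1}\log\int_{\mathcal B}e^{s_m\ell_m}\,d\Pi^\delta
\]
both tend to $\Psi_\tau(a)$ as $\varepsilon\downarrow0$.

Taking $a\in\mathcal S$ shows that the normalizing constant of $Q_m$ is at least $\exp[s_m\{\Psi^*-o(1)\}]$. Now consider the compact set of points of $\mathcal K_t$ at distance at least $\eta$ from $\mathcal S$. Each of its points in $\mathcal C$ has a ball on which the upper limit above is strictly below $\Psi^*$. Each of its points outside $\mathcal C$ has a ball whose prior mass is eventually zero. A finite subcover shows that its posterior mass tends to zero.

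The map $a\mapsto Dg_a$ is bounded and linear, and by assumption it is constant on $\mathcal S$. Hence $Dg_{\bar a}\to D\widehat g_\tau$, and the reduction above gives the limit of the risk.

\textbf{The sufficient condition.}
Write $\Xi=\sum_j\xi_je_j$, with independent standard normal $\xi_j$ and $\Sigma_X=\sum_je_j\otimes e_j$. With the other coordinates fixed, $\Psi^*$ is a finite convex function of $\xi_j$. Every maximizer $a$ supplies the subgradient $\langle e_j,a\rangle$. A convex function on $\R$ is differentiable almost everywhere. So almost surely any two maximizers satisfy $\langle e_j,a-a'\rangle=0$ for all $j$. This says that $\E_\theta[g_a-g_{a'}\mid X]$ has zero variance. Its mean is also zero, and injectivity gives $g_a=g_{a'}$. \qed

\section{Proofs for the sparse anticausal prior}
\label{app:sparse}

\subsection{Proof of Corollary~\ref{cor:fixed}}

The family indexed by $\mu\in[-b,b]^d$ is identifiable and regular, and $\theta$ is an interior point. Its scores are $g_u=Y\,u^\top(X-\theta)$ for $u\in\R^d$. Direct calculation gives
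\[
\E g_u^2=\tfrac12|u|^2,\qquad\E[g_u\mid X]=f\,u^\top(X-\theta),\qquad Dg_u=f(1-f)\,u^\top(X-\theta).
\]
Near $\theta$, only supports containing $\{1,\ldots,k\}$ have prior mass. The smallest is a flat $k$-dimensional component. The others put mass $O(\delta^{k+1})$ within distance $\delta$. Thus Lemma~\ref{lem:geometry}(b) holds at $\theta$, with $\mathcal T_\theta$ spanned by the first $k$ scores, and \eqref{eq:help} follows. Since $H\ne0$, we have $B>0$.

The same description gives $\lambda_\theta(g_u)=k+\#\{j>k:u_j\ne0\}$. The map $u\mapsto\E[g_u\mid X]$ is injective, so Theorem~\ref{thm:curve} applies. Write $Z(g_u)=\sum_jZ_ju_j$. The irrelevant features are standard normal and independent of the relevant ones. Hence for $j>k$ the $Z_j$ are independent $N(0,\rho/2)$ variables.

The objective separates over coordinates. For $j>k$ it is $Z_ju_j-u_j^2/4-\mathbf 1\{u_j\ne0\}/(2\tau)$, with maximizer
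\[
\widehat u_j=2Z_j\,\mathbf 1\{Z_j^2>1/(2\tau)\}.
\]
Such a coordinate contributes $h\widehat u_j^2$ to $\|Dg_{\widehat u}\|^2$, with no cross terms. The first $k$ coordinates contribute $A$ in expectation. This gives the formula for $\Gamma_\theta$, which increases strictly and continuously from $A$ to $A+2\rho h(d-k)$.

For the average, \eqref{eq:ABbounds} with $M=1$ bounds $A_\Pi+B_\Pi$ by the expected support size, which is one. The support has size one with probability at least $1/e$, and its nonzero coordinate is then uniform on $[-b,b]$. Fatou's lemma on this event, with $\tau=1$, gives
\[
\liminf_m mR_\Pi(m,\lceil\log m\rceil,\lceil\log m\rceil)\ge c(d-1).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:sparse}}

Constants here depend only on $b$, $\theta_1,\ldots,\theta_k$ and $q$. We treat $s=r\ge2$ and $s=1$ together, and put $L_s=\log(d\sqrt{ms})$. Write $x=(x',x'')$ and $\mu=(\mu',\mu'')$ for the relevant and irrelevant coordinates, and $\E_*$ for posterior expectation. The one-coordinate estimates are of the kind used for spike-and-slab thresholding by \citet{js2004}.

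\textbf{The posterior.}
With $\Ybar_i$ the site means, put
\[
N=\sum_i\Ybar_i,\qquad S=\sum_i\Ybar_i^2,\qquad U_j=\sum_i\Ybar_iX_{ij}.
\]
The likelihood in \eqref{eq:post} is proportional to $\prod_j\exp\{s(\mu_jU_j-N\mu_j^2/2)\}$. So the $\mu_j$ are independent under the posterior. Given the relevant features and all readings, the variables $\xi_j=U_j/\sqrt S$ for $j>k$ are independent standard normal whenever $S>0$. Also
\[
\E\Ybar_i=\tfrac12,\qquad\E\Ybar_i^2=\tfrac12\{\rho+(1-\rho)/r\},\qquad\E\Ybar_iX_{ij}=\tfrac12\theta_j .
\]
Let $\mathcal G_0$ be the event that $N/m$, $S/m$ and $U_1/m,\ldots,U_k/m$ are all within $m^{-1/3}$ of their means. Let $\mathcal G$ be its intersection with $\{\max_{j>k}|\xi_j|\le m^{1/10}\}$. By sub-Gaussian concentration, $\Pr(\mathcal G^c)$ decays faster than every power of $m$, uniformly in $r$ and $d\le m^q$.

Put $\widehat\kappa=sS/N$. On $\mathcal G_0$ we have $N\asymp S\asymp m$, and
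\[
\widehat\kappa=\kappa\{1+O(m^{-1/3})\}\ \text{ if }s=r,\qquad\widehat\kappa\le1\ \text{ if }s=1 .
\]
Given $\mu_j\ne0$, the posterior of $\mu_j$ is normal with mean $U_j/N$ and variance $1/(sN)$, truncated to $[-b,b]$. On $\mathcal G$ its center stays a fixed distance from $\pm b$. Truncation therefore changes its mass and mean by $O(e^{-cm})$, and
\[
\frac{\Pi_{r,s}(\mu_j\ne0)}{\Pi_{r,s}(\mu_j=0)}\asymp\exp\Big\{\frac{sU_j^2}{2N}-L_s\Big\}.
\]
For $j\le k$ this gives $\Pi_{r,s}(\mu_j=0)\le e^{-cm}$. For $j>k$ the exponent is $\widehat\kappa\xi_j^2/2-L_s$. With $t=(2L_s/\widehat\kappa)^{1/2}$, we obtain on $\mathcal G$
\begin{align}
\E_*\mu_j^2&\le\frac Cm(1+\xi_j^2)\min\{1,e^{\widehat\kappa\xi_j^2/2-L_s}\},\label{eq:second}\\
|\E_*\mu_j|&\ge\frac{c(1+t)}{\sqrt m}\qquad\text{whenever }|\xi_j|>\max(t,1).\label{eq:first}
\end{align}
For $s=r$ we have $L=O(\log m)$, so $t^2/2=L/\kappa+o(1)$ and
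\begin{equation}
\label{eq:Lambda}
d(1+t)e^{-t^2/2}\asymp\Lambda .
\end{equation}

\textbf{The relevant features.}
Put $\psi(u)=u/(1+u)$. The predictor is $\widehat f=\psi(F_1F_2)$, where
\[
F_1(x')=\E_*e^{\mu'^\top x'-|\mu'|^2/2},\qquad F_2(x'')=\E_*e^{\mu''^\top x''-|\mu''|^2/2}.
\]
Let $\widehat f_0$ be the predictor that uses only $x'$, with the uniform prior on $[-b,b]^k$. That prior is analytic and has no part $\Pi_1^\delta$. The remark after \eqref{eq:occam} therefore gives
\[
m\,\E\|\widehat f_0-f_\theta\|^2=A+B/r+o(1)\qquad\text{uniformly in }r\text{ and }s .
\]
On $\mathcal G$, conditioning on $\mu_1,\ldots,\mu_k\ne0$ changes $F_1$ by at most $Ce^{-cm}e^{C|x'|}$. Since $\psi$ is $1$-Lipschitz, $\|\psi(F_1)-\widehat f_0\|\le Ce^{-cm}$ there. Predictions lie in $[0,1]$, so $\mathcal G^c$ is negligible, and
\begin{equation}
\label{eq:relevant}
m\,\E\|\psi(F_1)-f_\theta\|^2=A+B/r+o(1).
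\end{equation}
It remains to estimate $\mathcal E=\E\|\psi(F_1F_2)-\psi(F_1)\|^2$. For a fresh input, $x''$ is standard normal and independent of $x'$. We use the identity
\begin{equation}
\label{eq:psi}
|\psi(uv)-\psi(u)|=\frac{u|v-1|}{(1+u)(1+uv)} .
\end{equation}

\textbf{Upper bound.}
The right side of \eqref{eq:psi} is at most $|v-1|/(1+v)\le2|\sqrt v-1|$. Since $\E_{x''}F_2=1$, Jensen's inequality gives
\[
\E_{x''}(\sqrt{F_2}-1)^2=2(1-\E_{x''}\sqrt{F_2})\le2(1-\E_*e^{-|\mu''|^2/8})\le\tfrac14\E_*|\mu''|^2 .
\]
By \eqref{eq:second}, we must bound $\mathcal I=\E_\xi[(1+\xi^2)\min\{1,e^{\widehat\kappa\xi^2/2-L_s}\}]$ on $\mathcal G_0$.

Let $s=r\ge2$. Then $\kappa>3/2$, so $\widehat\kappa\ge5/4$ for large $m$. The region $|\xi|>t$ contributes at most $C(1+t)e^{-t^2/2}$. The region $|\xi|\le t$ contributes at most
\[
C(1+t^2)e^{-t^2/2}\int_0^te^{-(\widehat\kappa-1)(t^2-x^2)/2}\,dx\le C(1+t^2)e^{-t^2/2}\min(t,8/t),
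\]
because $t^2-x^2\ge t(t-x)$. By \eqref{eq:Lambda}, $d\,\mathcal I\le C\Lambda$.

Let $s=1$. Replacing $\widehat\kappa$ by one gives $\mathcal I\le C(1+L_1)^{3/2}e^{-L_1}$. Hence $d\,\mathcal I\le C(\log m)^{3/2}/\sqrt m$. We have shown that
\begin{equation}
\label{eq:upper}
m\mathcal E\le C\Lambda+o(1)\ \text{ if }s=r\ge2,\qquad m\mathcal E=o(1)\ \text{ if }s=1 .
\end{equation}

\textbf{Lower bound.}
Let $s=r\ge2$. The event $\{|x'|\le1\}$ has positive probability, and $F_1\asymp1$ on it. By \eqref{eq:psi},
\[
\|\psi(F_1F_2)-\psi(F_1)\|\ge c\,\E_{x''}(1-F_2)_+ .
\]
The last expectation is the total variation distance between $N(0,I)$ and its convolution with the posterior of $\mu''$.

Put $\bar\mu=\E_*\mu''$. When $\bar\mu\ne0$, let $v=\bar\mu/|\bar\mu|$, and let $\Phi$ be the standard normal distribution function. Testing with $\{v^\top x''>0\}$ and expanding $\Phi$ to second order bounds the distance below by
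\[
\E_*\Phi(v^\top\mu'')-\tfrac12\ \ge\ \Phi(|\bar\mu|)-\tfrac12-\Var_*(v^\top\mu'').
\]
By posterior independence and \eqref{eq:second}, on $\mathcal G$ the variance is at most $\max_{j>k}\E_*\mu_j^2\le Cm^{-4/5}$.

Let $n_*$ count the $j>k$ with $|\xi_j|>\max(t,1)$, and put $\omega=(1+t)^2/m\le1$. By \eqref{eq:first}, $|\bar\mu|^2\ge c\,\omega n_*$. If $n_*\ge1$, then $|\bar\mu|\ge cm^{-1/2}$ dominates the variance term. Hence, on $\mathcal G$,
\[
\|\psi(F_1F_2)-\psi(F_1)\|^2\ge c\min(1,\omega n_*)\ge c(1-e^{-\omega n_*}).
\]
Condition on the relevant features and the readings, with $\mathcal G_0$ holding. Then $n_*$ is binomial, with mean $\bar n\asymp de^{-t^2/2}/(1+t)$ because $d-k\ge d/2$. So $\E e^{-\omega n_*}\le e^{-\omega\bar n/2}$, and $\omega\bar n\asymp\Lambda/m$ by \eqref{eq:Lambda}. Therefore
\begin{equation}
\label{eq:lower}
m\mathcal E\ge c\min(m,\Lambda)-o(1).
\end{equation}

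\textbf{Conclusion.}
By \eqref{eq:relevant} and the triangle inequality, $|\sqrt{mR_\theta}-\sqrt{m\mathcal E}|\le C$. Together with \eqref{eq:upper}, \eqref{eq:lower} and $R_\theta\le1$, this proves \eqref{eq:sparse}. Whenever $m\mathcal E\to0$, the triangle inequality and \eqref{eq:relevant} give $mR_\theta=A+B/r+o(1)$. This covers both $\Lambda\to0$ and $s=1$.

For $d=\lfloor m^\alpha\rfloor$ and fixed $r\ge2$,
\[
\Lambda\asymp m^{\beta}\sqrt{\log m},\qquad\beta=\frac{\alpha(r-1)\rho-1/2}{1+(r-1)\rho}.
\]
Thus $\Lambda\to0$ if $\beta<0$, and $\Lambda\to\infty$ if $\beta\ge0$. Likewise $\Lambda/m\to0$ if $\beta<1$, and $\Lambda/m\to\infty$ if $\beta\ge1$. The condition $\beta\ge0$ is $(r-1)\rho\ge1/(2\alpha)$, and the condition $\beta\ge1$ is $(\alpha-1)(r-1)\rho\ge3/2$. \qed

\end{document}
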